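# The Rate Needed to Nest Even Unimodular Lattices of Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested lattice code for the Wyner–Ziv problem needs a fine lattice that quantizes well and a coarse lattice with a good theta series, and the second must fit inside the first. We ask at what rate $R$ this can be arranged by a scaling and an orthogonal map, when both lattices are even unimodular of large dimension $n$. Only rates with $4^R$ an integer are possible. For two lattices drawn independently from the Siegel measure there is a sharp threshold at $\log_2\big(n/(2\pi e^{3/2})\big)$ bits per sample, with a window of width $O((\log n)/n)$. Any two such lattices nest at every possible rate above $21\log_2 n$. For a random lattice nested in itself, the least rate with an irrational scaling factor lies, with high probability, between $\frac1{12}\log_2 n-O(1)$ and $2\log_2 n$. The existence statements rest on Arthur's classification, from which we derive a density bound for Hecke eigenvalues that is uniform in the dimension. The nonexistence statements do not use it.

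**Index Terms.** Even unimodular lattices, Hecke operators, nested lattices, similar sublattices, Wyner–Ziv coding.

## I. Introduction

When a decoder already holds a noisy copy of the source, the encoder can save rate by binning [1]. Nested lattices $\Lambda_C\subset\Lambda_F$ provide structured bins [2]. At high resolution, with white Gaussian correlation noise $\mathbf Z$, the distortion at rate $R$ is [3]
$$
D=G(\Lambda_F)\,V_C^{2/n}\,2^{-2R}+\tfrac1n\,\mathbb E\|Q_{\Lambda_C}(\mathbf Z)\|^2. \tag{1}
$$
Here $G$ is the normalized second moment, $V_C$ is the cell volume of $\Lambda_C$, and $Q$ is the nearest-point map. Ling, Gao and Belfiore [4] bounded the second term by the derivative of the theta series. They evaluated the bound for even unimodular lattices, including the Siegel average in dimension 2400, and they built codes in dimensions up to 24 by scaling and rotating a lattice into itself. This raises the question of whether lattices as large as those in their analysis can be nested by scaling and rotation, and at what rate.

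Earlier answers concern a fixed dimension. The lattice $E_8$ and the Leech lattice have similar sublattices of every integer norm [5]; see [6] for a survey. Chenevier and Lannes [7] determined the Kneser neighbor graphs of even unimodular lattices for $n\le24$. For fixed $n$, Hecke points equidistribute as the prime grows [8], and Chenevier [9] proved this for Kneser neighbors with the optimal error exponent. These arguments use a spectral gap. Since there are $n^{n^2/4+o(n^2)}$ classes, the gap alone gives nesting only at rates of order $n\log n$. The Construction A ensembles of [10] avoid the question, because there the fine lattice is built from the coarse one.

We show that the true order is $\log n$. For two independent random lattices we find the threshold, $\log_2 n-4.8155\ldots$ bits, up to $O((\log n)/n)$. We then treat prescribed pairs and similar sublattices, where we obtain the order of the rate but not its leading constant. All three results are for sufficiently large $n$ and for rates with $4^R$ an integer.

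The main step is to show that large Hecke eigenvalues are rare. Density bounds of this kind go back to Sarnak and Xue [11], and their use for optimal mixing is developed in [12]. Endoscopic classification has been used to prove such bounds for a fixed group and growing level [13]. Here the level is one and the rank grows. We count cusp forms through definite orthogonal groups, an idea taken from Chenevier and Renard [14]. As in [9], the Jacquet–Shalika bound suffices in place of the Ramanujan conjecture.

We use Arthur's classification [15], [16] as published. Our existence statements inherit the hypotheses of that work, notably the twisted weighted fundamental lemma.

## II. Preliminaries

Throughout, $n=2m$ is a sufficiently large multiple of 8. Implied constants are absolute, and $\log$ is the natural logarithm.

### A. Nested lattices and the mass formula

Let $\mathcal X_n$ be the set of isometry classes of even unimodular lattices in $\mathbb R^n$. The *Siegel measure* is
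$$
\mu(L)=\frac{1}{\mathfrak m_n|O(L)|},\qquad \mathfrak m_n=\sum_{L\in\mathcal X_n}\frac1{|O(L)|}.
$$
Write $M\prec_\beta L$ if $\beta\mathbf QM\subset L$ for some orthogonal matrix $\mathbf Q$. The resulting code has rate $R=\log_2\beta$. The inner products of $M$ generate $\mathbb Z$, so $c=\beta^2$ must be an integer. We call such a factor $\beta$ *admissible*.

For a finite set $W$ of nonnegative integers put
$$
P(W)=\prod_{w,w'\in W,\ w>w'}\frac{w^2-w'^2}{4\pi^2},\qquad
P_k=P(\{0,\dots,k-1\})=\prod_{j=1}^{k-1}\frac{(2j)!}{2(2\pi)^{2j}}.
$$
For $4\mid k$, the mass formula [17, Ch. 16] reads
$$
\mathfrak m_{2k}=(2\pi)^{-k}\,\zeta(k)\prod_{j=1}^{k-1}\zeta(2j)\cdot P_k\le P_k. \tag{2}
$$
By Stirling's formula,
$$
\mathfrak m_n\ \text{and}\ P_m\ \text{both equal}\ \beta_n^{m^2}n^{O(n)},\qquad \beta_n:=\frac{n}{2\pi e^{3/2}}>\frac n{29}. \tag{3}
$$
We also use Minkowski's bound $|O(L)|\le(4k)!$ in dimension $2k$.

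### B. The sublattice walk

Call $L'\subset L$ a *$c$-sublattice* if $L'/\sqrt c$ is even unimodular. For a prime $p$, the form $\|\mathbf x\|^2/2$ on $L/pL$ is split. A $p$-sublattice is $p$ times its dual, so it contains $pL$. The $p$-sublattices are therefore the preimages of the maximal totally singular subspaces. Their number $\nu_p=\prod_{i=0}^{m-1}(1+p^i)$ satisfies
$$
p^{m(m-1)/2}\le\nu_p\le5p^{m(m-1)/2}\le p^{m^2/2}. \tag{4}
$$

Let $K_p(L,M)$ be the proportion of $p$-sublattices of $L$ that are similar to $M$. Then $\nu_p|O(M)|K_p(L,M)$ counts the linear maps $M\to L$ that multiply squared norms by $p$. Taking adjoints shows that this count is symmetric, so $K_p$ is self-adjoint on $L^2(\mu)$. The $K_p$ are commuting Hecke operators [7, §4.2]. Let $K_c$ be their product over the prime factors of $c$, with multiplicity.

**Lemma 1.** *Let $c=\beta^2$. Then $M\prec_\beta L$ if and only if $K_c(L,M)>0$. Every $L$ has at most $\beta^{m^2}$ $c$-sublattices.*

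*Proof.* Let $L'$ be a $c$-sublattice and let $p\mid c$. The image of $L'$ in $L/pL$ is totally singular, so $L'$ lies in a $p$-sublattice $L_1$. Then $L'/\sqrt p$ is a $(c/p)$-sublattice of $L_1/\sqrt p$. By induction, the $c$-sublattices are exactly the endpoints of the walk. The count follows from (4). ∎

### C. Arthur parameters

Let $\Pi$ be a self-dual cuspidal automorphic representation of $\mathrm{PGL}_N$ over $\mathbb Q$, unramified at every prime. It has $N$ *weights*, which are the eigenvalues of its infinitesimal character, and $N$ Satake eigenvalues $\alpha$ at each prime $p$.

The *block* $\Pi[d]$ has type $(N,d)$ and dimension $Nd$. Its weights are $w+x$ and its Satake eigenvalues are $\alpha p^x$. Here $w$ and $\alpha$ run over those of $\Pi$, and $x\in\{\frac{d-1}2,\frac{d-3}2,\dots,\frac{1-d}2\}$. If $N=1$, then $\Pi$ is trivial and we write $[d]$.

Let $4\mid k$, and let $W=\{w_1>\dots>w_k\}$ consist of nonnegative integers. A *parameter* with weight set $W$ is a formal sum of blocks whose weights, with multiplicity, are $\pm w_1,\dots,\pm w_k$. In particular, no positive weight is repeated.

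Let $V_W$ be the representation of $\mathrm{SO}_{2k}(\mathbb R)$ with highest weight $(w_i-k+i)_i$. Its dimension is $P(W)/P_k$ by Weyl's formula. Let $\mathcal A(W)$ be the space of level one automorphic forms, with coefficients in $V_W$, for the special orthogonal group of an even unimodular lattice of dimension $2k$. It is a direct sum of at most $2|\mathcal X_{2k}|$ subspaces of $V_W$. Hence (2) and Minkowski's bound give
$$
\dim\mathcal A(W)\le 2\,(4k)!\,P(W). \tag{5}
$$

We quote four facts.

**(F1)** [7, §8.2] In a parameter, $\Pi$ is orthogonal with integer weights if $d$ is odd. It is symplectic with weights in $\frac12+\mathbb Z$ if $d$ is even. The number of blocks of odd dimension is zero or two, and each has the weight 0. All other blocks have dimension divisible by 4.

**(F2)** [18] The Satake eigenvalues of $\Pi$ satisfy $p^{-1/2}<|\alpha|<p^{1/2}$.

**(F3)** [7, §8.2] The root number $\varepsilon(\Pi\times\Pi')$ is 1 if both factors are orthogonal or both are symplectic. If $\Pi$ is symplectic and $\Pi'$ is orthogonal of even degree, it is $(-1)^a$. Here $a$ counts the pairs $0<w<w'$ with $w$ a weight of $\Pi$ and $w'$ a weight of $\Pi'$. The same formula holds, multiplicatively, when $\Pi'$ is a sum of two orthogonal representations of odd degree.

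**(F4)** [15], [16], [7, Thm. 8.5.8] The space $\mathcal A(W)$ is spanned by Hecke eigenforms. The standard Satake eigenvalues of each are those of a parameter with weight set $W$. A parameter occurs if and only if each of its blocks $\Pi[d]$ of even dimension satisfies
$$
\prod_{\Pi'[d']\ne\Pi[d]}\varepsilon(\Pi\times\Pi')^{\min(d,d')}=\chi(\Pi[d]):=(-1)^{\#\{i\ \mathrm{odd}\,:\ w_i\text{ is a weight of }\Pi[d]\}}, \tag{6}
$$
the product being over the other blocks. It then occurs once if it has blocks of odd dimension, and at most twice otherwise.

The nonnegative weights of $\Pi[2]$ come in consecutive pairs, so $\chi(\Pi[2])=(-1)^{N/2}$. If no block has odd dimension, the product of all the signs $\chi$ is $(-1)^{k/2}=1$.

Functions on $\mathcal X_n$ belong to $\mathcal A(\{0,\dots,m-1\})$. Fix a real orthonormal basis $\phi_0=1,\phi_1,\phi_2,\dots$ of $L^2(\mu)$ consisting of joint Hecke eigenfunctions, with $K_c\phi_j=\lambda_j(c)\phi_j$. Then
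$$
\frac{K_c(L,M)}{\mu(M)}=1+\sum_{j\ge1}\lambda_j(c)\,\phi_j(L)\,\phi_j(M). \tag{7}
$$
Let $\psi_j$ be the parameter of $\phi_j$. We have $\psi_0=[n-1]\oplus[1]$, and $\psi_j\ne\psi_0$ for $j\geq1$ by (F4).

The Satake transform of $\nu_pK_p$ is $p^{m(m-1)/4}$ times the sum of the two half-spin characters [7, §6.2]. Squaring gives
$$
\nu_p^2\,\lambda_j(p)^2=p^{m(m-1)/2}\prod_z(1+z), \tag{8}
$$
where $z$ runs over the $n$ Satake eigenvalues of $\psi_j$ at $p$.

## III. Analysis of the Nesting Rate

By Lemma 1 and (3), there are too few sublattices to reach most classes when $\beta$ is below $\beta_n$. We show that for a random pair this is the only obstruction.

### A. A Bound on the Eigenvalues

If the blocks of $\psi_j$ have types $(N_i,d_i)$, put
$$
s_j=m(m-1)-\sum_iN_i\Big(\frac{d_i^2}4+10\Big).
$$
For $j\ge1$, say that $\psi_j$ has *theta type $g$* if it contains a block $[n-2g-1]$ with $n-2g-1>0.9n$. In that case $1\le g<n/20$.

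**Lemma 2.** *For $j\ge1$ and $c=\beta^2$ we have $\lambda_j(c)^2\le\beta^{-s_j}$. If $\psi_j$ has theta type $g$, then $s_j\ge0.8gn$. Otherwise $s_j\ge n^2/40-11n$.*

*Proof.* The eigenvalues $z$ in (8) have product 1. Writing $|z|=p^y$, we get
$$
\prod_z|1+z|\le\prod_z p^{|y|/2}\,(1+2^{-|y|}).
$$
Group the $z$ into strings $\alpha p^x$ of length $d$. By (F2), $\sum|y|\le(d^2+1)/4$ on each string. At most two values $|y|$ of a string lie in any interval $[i,i+1)$. A string therefore contributes at most
$$
p^{(d^2+1)/8}\prod_{i\ge0}(1+2^{-i})^2\le p^{d^2/8+5}.
$$
Now (4) and (8) give $\lambda_j(p)^2\le p^{-s_j/2}$, and we multiply over the prime factors of $c$.

For $d=n-2g-1$,
$$
m(m-1)-d^2/4=g(n-g-1)-\tfrac14. \tag{9}
$$
In theta type $g$ the other blocks have total dimension $2g+1$. Hence $s_j\ge gn-2g^2-44g\ge0.8gn$. In the remaining case every $d_i$ is at most $0.9n$, so $\sum N_id_i^2\le0.9n^2$. ∎

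### B. Counting the Blocks

To count the blocks of a given type, we make each underlying $\Pi$ appear on an orthogonal group whose size depends only on $N$, and then apply (5). For a block $\Pi[d]$, let $\delta\in\{1,2\}$ have the parity of $d$. The weights of $\Pi[\delta]$ are among those of $\Pi[d]$.

**Lemma 3.** *Let $\Pi[d]$ be a block of some $\psi_j$. Then $\Pi[\delta]$ is one of at most three blocks of a parameter occurring in some $\mathcal A(W')$. The set $W'$ consists of the nonnegative weights of $\Pi[\delta]$ and at most three further integers, each at most $4n$.*

*Proof.* For odd $u\ge15$, let $\Delta_u$ be the representation of a level one cuspidal eigenform of weight $u+1$. Take $u=n+1$. We use two families of orthogonal cuspidal representations:

- $\mathrm{Sym}^{2i}\Delta_u$, with nonnegative weights $0,u,\dots,iu$ [19];
- $\tau_w=\Delta_{u+2w}\boxtimes\Delta_u$ for $w\ge1$, of degree 4, with positive weights $u+w$ and $w$ [20].

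By (F1), there are five cases.

*1) $\delta N$ is divisible by 8.* The block $\Pi[\delta]$ alone satisfies (6).

*2) $\delta=1$ and $N$ is odd.* Take $\Pi\oplus\mathrm{Sym}^{2i}\Delta_u$, with $0\le i\le3$ chosen to make the dimension divisible by 8. Both blocks have odd dimension, so there is no condition.

*3) $\delta=1$ and $N\equiv4\pmod 8$.* Let $v_1>\dots>v_{N/2}$ be the nonnegative weights of $\Pi$. We claim that $v_i-v_{i+1}\ge2$ for some odd $i$.

Suppose not. Then the weights form $N/4$ consecutive pairs, which forces $d=1$ and $\chi(\Pi)=-1$ in $\psi_j$. No symplectic $\Pi'$ in $\psi_j$ has a weight between the two members of a pair, since $v_i$ would then be repeated. By (F3), the left side of (6) is 1, a contradiction.

For such an $i$, put $w=v_{i+1}+1$ and take $\Pi\oplus\tau_w$. The weights of $\tau_w$ occupy the odd positions $1$ and $i+2$. Both signs $\chi$ are therefore 1, and so is the root number.

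*4) $\delta=2$, $N\equiv2\pmod4$, and $\frac12$ is not a weight of $\Pi$.* Take $\Pi[2]\oplus\mathrm{Sym}^2\Delta_u\oplus[1]$. The only condition concerns $\Pi[2]$, and both sides of it equal $(-1)^{N/2}$.

*5) $\delta=2$, $N\equiv2\pmod4$, and $\frac12$ is a weight of $\Pi$.* Then $d=2$ and this block carries both zero weights, so $\psi_j$ has no block of odd dimension. Since $\chi(\Pi[2])=-1$, condition (6) provides a block $\Pi'[1]$ of $\psi_j$ with $\varepsilon(\Pi\times\Pi')=-1$.

The representation $\Pi'$ has an even number of positive weights. By (F3), one of them, say $w$, exceeds an even number of positive weights of $\Pi$. It is not a weight of $\Pi[2]$. Take $\Pi[2]\oplus\tau_w$. The root number is $(-1)^{N/2}=-1$, and both signs $\chi$ are $-1$. ∎

**Lemma 4.** *Consider the blocks $\Pi[d]$ of type $(N,d)$ that appear in the $\psi_j$. For a given set $W$, at most $n^{O(N)}P(W)$ of them have $W$ as the set of nonnegative weights of $\Pi[\delta]$. Their total number is at most $n^{\delta^2N^2/4+O(N)}$.*

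*Proof.* In Lemma 3 there are $n^{O(1)}$ choices of $W'$. Each has $|W'|\le N+3$ and $P(W')\le n^{O(N)}P(W)$. The first claim follows from (5).

For the second, $W$ is a subset of $\{0,\dots,m-1\}$ of size $\lceil\delta N/2\rceil$. There are at most $n^N$ such sets, and $P(W)\le n^{|W|(|W|-1)}\le n^{\delta^2N^2/4}$. ∎

### C. A Density Bound

Put $\Sigma(x)=\sum_{j\ge1}x^{-s_j}$.

**Proposition 1 (Density of Large Eigenvalues).** *There is an absolute constant $C$ such that $b=\beta_n+C\log n$ satisfies*
$$
\Sigma(x)\le n^{-n/2}\,(b/x)^{n/2}\qquad\text{for all }x\ge b.
$$

*Proof.* Since $s_j\ge n/2$ by Lemma 2, it suffices to treat $x=b$. We take $n$ so large that $b\le n$. The implied constants below then do not depend on $C$.

Give a block of type $(N,d)$ the *cost* $b^{N(d^2/4+10)}$, and give a sum of blocks the product of their costs. Then $b^{-s_j}$ is $b^{-m(m-1)}$ times the cost of $\psi_j$. By Lemma 4, the blocks of type $(N,d)$ have total cost at most
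$$
n^{(\delta^2N^2+Nd^2)/4+O(N)}\le n^{(Nd)^2/4+O(N)}. \tag{10}
$$
The inequality follows from $(N^2-N)(d^2-\delta^2)\ge0$.

There are $n^{O(r)}$ sequences of types of total dimension $r$. Hence the sums of total dimension $r$ whose blocks all have dimension at most $a$ have total cost at most
$$
n^{ar/4+O(r)}. \tag{11}
$$

Each parameter appears at most twice in $\Sigma(b)$. By (11), those with no block of dimension above $0.9n$ contribute at most $b^{-m(m-1)}n^{0.9m^2+O(n)}\le n^{-n}$.

Every other parameter has a block of some type $(N,d)$ with $Nd=n-r$ and $r<0.1n$. The choices for its remaining blocks have total cost at most $n^{r^2/4+O(r)}$. There are three cases.

*1) $N\ge2$ and $d\ge3$.* Here $\delta\le d/2$, so $\delta^2N^2+Nd^2\le\frac34n^2$. By the left side of (10), the contribution is at most $b^{-m(m-1)}n^{0.76m^2+O(n)}\le n^{-n}$.

*2) $N=1$.* The parameter has theta type $g$, with $r=2g+1$. By (9), the contribution for a given $g$ is at most
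$$
(n/29)^{-g(n-g-1)+11}\,n^{g^2+O(g)}\le n^{-0.8gn}.
$$
The sum over $g\ge1$ is at most $2n^{-0.8n}$.

*3) $d\le2$.* The large block costs $n^{O(n)}$. Its set $W$ of nonnegative weights omits a subset $H$ of $\{0,\dots,m-1\}$ of size $h=\lfloor r/2\rfloor$. For each $y\in H$,
$$
q_y:=\prod_{0\le i<m,\ i\ne y}\frac{|y^2-i^2|}{4\pi^2}
\ge\Big(\frac{y!\,(m-1-y)!}{(2\pi)^{m-1}}\Big)^2
\ge\Big(\frac{(m-1)!}{(4\pi)^{m-1}}\Big)^2\ge n^{0.9n}.
$$
Therefore
$$
P(W)=\frac{P_m\,P(H)}{\prod_{y\in H}q_y}\le P_m\,n^{h^2-0.9nh}\le P_m\,n^{-nh/2}.
$$
This saving absorbs the cost of the remaining blocks, because $r^2/4\le nh/2+O(n)$. There are at most $2^m$ sets $W$. By Lemma 4 and (3), the contribution is at most
$$
b^{-m^2}P_m\,n^{O(n)}=(\beta_n/b)^{m^2}n^{O(n)}\le n^{-Cn/4+O(n)}.
$$
This is at most $n^{-n}$ when $C$ is large enough.

The contributions add up to less than $n^{-n/2}$. ∎

Since $\sum_{c\ge y}(y/c)^a\le1+y$ for $a\ge2$, Proposition 1 gives
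$$
\sum_{c\ge b^2}\Sigma(c^{1/2})\le n^{-n/3},\qquad\sum_{c\ge b^4}\Sigma(c^{1/4})\le n^{-n/3}. \tag{12}
$$

### D. The Threshold

**Theorem 1 (Nesting Threshold).** *There is an absolute constant $C$ such that the following hold for all sufficiently large $n$ divisible by 8, with $\beta_n=n/(2\pi e^{3/2})$.*

1. *Fix any $L\in\mathcal X_n$ and draw $M$ from $\mu$. With probability at least $1-n^{-n/3}$, there is no $\beta\le\beta_n-C\log n$ with $M\prec_\beta L$.*
2. *Draw $L$ and $M$ independently from $\mu$. With probability at least $1-n^{-n/3}$, we have $M\prec_\beta L$ for every admissible $\beta\ge\beta_n+C\log n$.*

*Proof.* Put $b'=\beta_n-C\log n$. Every class has measure at most $1/\mathfrak m_n$, and at most $n^2$ admissible factors are at most $b'$. By Lemma 1 and (3), the exceptional probability in part 1 is at most
$$
n^2\,b'^{\,m^2}/\mathfrak m_n=(b'/\beta_n)^{m^2}n^{O(n)}\le n^{-Cn/4+O(n)}.
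$$
This proves part 1 for large $C$.

For part 2, orthonormality in (7) and Lemma 2 give
$$
\Pr\{K_c(L,M)=0\}\le\mathbb E\Big(\frac{K_c(L,M)}{\mu(M)}-1\Big)^2=\sum_{j\ge1}\lambda_j(c)^2\le\Sigma(c^{1/2}).
$$
Sum over $c\ge b^2$ using (12), and apply Lemma 1. ∎

In terms of rate, the transition takes place at
$$
R=\log_2n-\log_2(2\pi e^{3/2})+O\Big(\frac{\log n}n\Big).
$$

**Example 1.** The argument for part 1 can be evaluated in a given dimension. For $n=2400$, formula (2) and $(2j)!/2\ge(2j/e)^{2j}$ give $\mathfrak m_n\ge84.2^{m^2}$. Whatever the fine lattice in $\mathcal X_{2400}$, a random coarse lattice nests in it with $\beta\le84$ with probability below $10^{-1000}$. This covers all rates up to 6.39 bits per sample.

## IV. Code Design

We now consider three ways of choosing the pair: prescribing both lattices, using one lattice twice, and selecting from two large families.

### A. Prescribed Pairs

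For a prescribed pair we need pointwise bounds on the eigenfunctions of theta type. Let $\mathcal H_g$ be the span of the $\phi_j$ whose parameter has theta type $g$. Write $\Gamma_g(x)=\pi^{g(g-1)/4}\prod_{i=0}^{g-1}\Gamma(x-i/2)$.

**Lemma 5.** *For every $L\in\mathcal X_n$, we have $\sum_{\phi_j\in\mathcal H_g}\phi_j(L)^2\le n^{6gn}$.*

*Proof.* Let $\theta_M(\Omega)=\sum_{\mathbf x\in M^g}\exp\big(\pi i\operatorname{tr}(\mathbf x^T\mathbf x\,\Omega)\big)$ be the theta series of genus $g$, where $\Omega=X+iY$. Put $\theta(f)=\sum_M\mu(M)f(M)\theta_M$. The Petersson product $\langle\cdot,\cdot\rangle$ is taken with the measure $(\det Y)^{m-g-1}dX\,dY$.

*Step 1: identifying $\mathcal H_g$.* Let $\psi_j=\psi'\oplus[n-2g-1]$. The nonnegative weights of $\psi'$ are $m-1,\dots,m-g$ and $0$. The multiplicity formula for $\mathrm{Sp}_{2g}$ ([7, Thm. 8.5.2 and §8.6], [21]) says that $\psi'$ is the standard parameter of a Siegel cuspidal eigenform $F$ of weight $m$ under two conditions. Its block of odd dimension must have $d=1$, and its other blocks must satisfy (6) within $\psi'$.

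The first condition holds because 1 is not a weight of $\psi'$. For the second, deleting $[n-2g-1]$ does not move the $g$ largest weights. It removes from (6) only a factor $\varepsilon(\Pi\times1)^d$, which is 1 by (F1) and (F3). So $F$ exists.

Put $f_F(M)=\langle F,\theta_M\rangle$. As $m>2g+1$, the Siegel–Weil formula and Böcherer's pullback formula [22] give $\theta(f_F)=\gamma(F)F$, where
$$
\gamma(F)=\kappa\,\pi^{g(g+1)/2}\,\frac{\Gamma_g(m-\frac{g+1}2)}{\Gamma_g(m)}\,\frac{L^{\rm st}(m-g,F)}{\zeta(m)\prod_{i=1}^g\zeta(2m-2i)}.
$$
Here $\kappa$ is a power of 2 with exponent $O(gn)$. The Satake eigenvalues of $\psi'$ have modulus at most $p^{g+1/2}$, so the last quotient is $1+o(1)$. Hence
$$
|\gamma(F)|\ge n^{-g^2}e^{-O(gn)}. \tag{13}
$$

In particular $f_F\ne0$. By Rallis's commutation relations [7, §7.1], $f_F$ has parameter $\psi_j$. By (F4), it is a multiple of $\phi_j$. Thus $\theta(f)$ is a cusp form for every $f\in\mathcal H_g$. The operator $\mathcal Tf(L)=\langle\theta(f),\theta_L\rangle$ on $\mathcal H_g$ is diagonal in the basis $\phi_j$, with eigenvalues $\gamma(F)$.

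*Step 2: bounding $\mathcal T$.* In Siegel's fundamental domain, $|X_{ik}|\le\frac12$ and $Y$ is Minkowski reduced with minimum at least $\sqrt3/2$ [23]. Consider the form $q(\mathbf x)=\operatorname{tr}(\mathbf x^T\mathbf xY)$ on the $gn$-dimensional lattice $M^g$.

If $\mathbf x$ has rank $\rho\ge1$, write $\mathbf x=\mathbf x'U^T$, where $\mathbf x'\in M^\rho$ and $U$ is an integer $g\times\rho$ matrix. We have $\det(\mathbf x'^T\mathbf x')\ge1$. The arithmetic–geometric mean inequality and Minkowski's theorem then give
$$
q(\mathbf x)\ge\rho\det(U^TYU)^{1/\rho}\ge\sqrt3/2.
$$
For $\rho=g$, the first inequality gives $q(\mathbf x)\ge gy$, where $y=(\det Y)^{1/g}$.

The $q$-balls of radius $2/5$ about the lattice points are disjoint. Integrating a Gaussian over them and using Jensen's inequality, we get
$$
\sum_{\mathbf x\in M^g}e^{-\pi q(\mathbf x)/2}\le B,\qquad B=n^{gn}e^{O(gn)},
$$
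uniformly in $M$ and $Y$. Hence $|\theta_L|\le B$. Only terms of rank $g$ contribute to the cusp form $\theta(f)$, so $|\theta(f)|\le\|f\|_2\,B\,e^{-\pi gy/2}$.

By Minkowski's volume formula, the reduced $Y$ with $\det Y\le y^g$ have volume $v_gy^{g(g+1)/2}$, where
$$
v_g=\frac2{g+1}\prod_{i=2}^g\pi^{-i/2}\,\Gamma(i/2)\,\zeta(i)\le n^{g^2}.
$$
With $a=g(m-\frac{g+1}2)$, it follows that
$$
|\mathcal Tf(L)|\le\|f\|_2\,B^2g^2v_g\int_0^\infty y^{a-1}e^{-\pi gy/2}\,dy\le n^{5gn/2+g^2}e^{O(gn)}\|f\|_2.
$$

Apply this to $\mathcal T^{-1}f$, and use (13) and $g<n/20$. We obtain $|f(L)|\le n^{3gn}\|f\|_2$ for all $f\in\mathcal H_g$, which is equivalent to the claim. ∎

**Theorem 2 (Nesting of Prescribed Lattices).** *Let $n$ be a sufficiently large multiple of 8. Then $M\prec_\beta L$ for all $L,M\in\mathcal X_n$ and every admissible $\beta\ge n^{21}$.*

*Proof.* Split the sum in (7) by theta type and apply Cauchy–Schwarz to each part. For the parameters of no theta type, use
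$$
\sum_j\phi_j(L)^2=1/\mu(L)\le(2n)!\,\mathfrak m_n\le n^{n^2/4+O(n)}.
$$
Lemmas 2 and 5 give
$$
\Big|\frac{K_c(L,M)}{\mu(M)}-1\Big|\le n^{n^2/4-21n^2/80+O(n)}+\sum_{g\ge1}n^{(6-8.4)gn}<1.
$$
Hence $K_c(L,M)>0$. ∎

**Remark 1.** Neither term of (1) changes when its lattice is rotated. At admissible rates above $21\log_2n$, the two lattices can therefore be optimized separately over $\mathcal X_n$. One may take the best quantizer as the fine lattice and choose the coarse lattice by the criterion of [4]. By Theorem 1, the constant 21 cannot be replaced by any number below 1.

### B. Similar Sublattices

The method of [4] takes $M=L$. Integer factors are then always available, so the question concerns the irrational ones. For $E_8$ and the Leech lattice these begin at $\sqrt2$. A typical lattice of large dimension behaves differently, much as it has no automorphisms other than $\pm1$ [24].

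**Theorem 3 (Similar Sublattices of a Random Lattice).** *There are absolute constants $\eta,C>0$ such that, for $L$ drawn from $\mu$, the following hold with probability tending to 1 as $n\to\infty$ through multiples of 8.*

1. *There is no irrational $\beta\le\eta\,n^{1/12}$ with $L\prec_\beta L$.*
2. *We have $L\prec_\beta L$ for every admissible $\beta\ge(\beta_n+C\log n)^2$.*

*Proof.* By (7) and Lemma 2,
$$
\Pr\{K_c(L,L)=0\}\le\mathbb E\Big|\sum_{j\ge1}\lambda_j(c)\,\phi_j(L)^2\Big|\le\Sigma(c^{1/4}).
$$
Part 2 follows from (12).

For part 1, we show that a similarity forces $L$ to contain an unlikely configuration of vectors. Let $T$ be an even positive definite $t\times t$ matrix with $t\le m-2$. Let $a_L(T)$ count the $t$-tuples in $L$ with Gram matrix $T$. Its mean is a Fourier coefficient of a Siegel Eisenstein series [25]. The singular series is bounded by its value at $T=0$, which is at most $\zeta(m-t)\prod_{i=1}^t\zeta(2m-t-i)\le2$ [26]. This gives
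$$
\mathbb E\,a_L(T)\le\frac{2^{t+1}\pi^{tm}}{\Gamma_t(m)}\,(\det T)^{m-(t+1)/2}. \tag{14}
$$

*Step 1: short vectors.* By (14) with $t=1$, the probability that $L$ has a nonzero vector of squared norm at most $n/20$ is at most $4m(\pi e/10)^m=o(1)$. Exclude this event. Since $L$ is self-dual, the transference bound $\lambda_1(L^*)\lambda_n(L)\le n$ for successive minima [27] gives independent vectors $\mathbf u_1,\dots,\mathbf u_n\in L$ of squared norm at most $20n$.

*Step 2: the configuration.* Suppose $\mathbf S=\beta\mathbf Q$ maps $L$ into itself, with $\beta$ irrational. Put $r=m/2-1$. We claim that there are $\mathbf v_1,\dots,\mathbf v_r$, each of the form $\mathbf u_i$ or $\mathbf u_i+\mathbf u_k$, such that the $2r$ vectors $\mathbf v_i,\mathbf S\mathbf v_i$ are independent.

Let $U\subset L\otimes\mathbb Q$ be spanned by the pairs chosen so far, so that $\dim U<m$. If no further choice works, the quadratic map $\mathbf v\mapsto\mathbf v\wedge\mathbf S\mathbf v$, computed modulo $U$, vanishes at all $\mathbf u_i$ and $\mathbf u_i+\mathbf u_k$. It then vanishes identically. On a complement $U'$ of $U$, the map $\mathbf S$ therefore acts modulo $U$ as a rational scalar $a$.

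Now $\mathbf S-a$ maps $U'$ into the smaller space $U$, so $a$ is an eigenvalue of $\mathbf S$. Then $\beta=|a|$ is rational, a contradiction. This proves the claim.

With $\mathbf V=[\mathbf v_1,\dots,\mathbf v_r]$, the lattice $L$ represents the positive definite matrix
$$
T=\begin{pmatrix}A&A'\\A'^T&\beta^2A\end{pmatrix},\qquad A=\mathbf V^T\mathbf V,\quad A'=\mathbf V^T\mathbf S\mathbf V.
$$
The diagonal entries of $A$ are at most $80n$. The nuclear norms of $A$ and $A'$ are at most $80nr$ and $80\beta nr$.

*Step 3: the first moment.* A Gaussian $r\times r$ matrix, symmetric or not, has mean operator norm $O(\sqrt r)$. By Urysohn's inequality, the nuclear-norm ball of radius $x$ has volume at most that of a Euclidean ball of radius $O(x/\sqrt r)$. In dimension $\ell=r^2$ or $\ell=r(r+1)/2$, this volume is at most $\big(O(xr^{-3/2})\big)^\ell$.

Attaching a unit cube to each integer matrix enlarges $x$ by at most $r^{3/2}$. For a given $\beta$, the number of possible $T$ is therefore at most
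$$
(\sqrt n)^{m^2/8}\,(\beta\sqrt n)^{m^2/4}\,e^{O(n^2)}.
$$

Take $t=2r=m-2$ in (14). Hadamard's inequality gives $\det T\le(80n\beta)^t$, and Stirling's formula gives $\Gamma_t(m)=n^{3m^2/4}e^{O(n^2)}$. Hence $\mathbb E\,a_L(T)\le n^{-m^2/4}\beta^{m^2/2}e^{O(n^2)}$.

The probability that $L$ represents any of these matrices is thus at most
$$
(\beta^{12}/n)^{m^2/16}\,e^{O(n^2)}.
$$
For $\beta\le\eta n^{1/12}$ with $\eta$ small, this is at most $e^{-n^2}$. Summing over the fewer than $n$ possible values of $\beta^2$ proves part 1. ∎

### C. Ensembles of Nested Lattices

The logarithmic rate is the cost of fixing both lattices in advance. It is not needed when the designer may choose within families that are not too small.

**Proposition 2.** *Let $n$ be a sufficiently large multiple of 8, let $\beta>1$ be admissible, and let $\mathcal F,\mathcal C\subset\mathcal X_n$ satisfy $\mu(\mathcal F)\mu(\mathcal C)>\beta^{-0.8n}$. Then $M\prec_\beta L$ for some $L\in\mathcal F$ and $M\in\mathcal C$.*

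*Proof.* By Lemma 2, $|\lambda_j(c)|\le\beta^{-0.4n}$ for $j\ge1$. Hence
$$
\sum_{L\in\mathcal F,\,M\in\mathcal C}\mu(L)K_c(L,M)\ge\mu(\mathcal F)\mu(\mathcal C)-\beta^{-0.4n}\sqrt{\mu(\mathcal F)\mu(\mathcal C)}>0.
$$
Now apply Lemma 1. ∎

**Remark 2.** Draw the fine lattice from $\mu$ and run the walk $K_c$ to obtain the coarse one. Since $K_c$ preserves $\mu$, the rescaled coarse lattice also has law $\mu$. The Siegel average of the theta derivative computed in [4] is therefore an average over nested pairs at every admissible rate. Theorem 1 shows that below the threshold the two lattices of such a pair are far from independent.

## V. Conclusions

In large dimension, two independent random even unimodular lattices can be nested essentially as soon as the number of candidate sublattices exceeds the mass of the genus. This happens at $\log_2\big(n/(2\pi e^{3/2})\big)$ bits per sample. An admissible rate of the same order suffices for every pair. The same order is also necessary and sufficient for a typical lattice to have a similar sublattice with an irrational factor.

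Three questions remain open. The first is whether part 2 of Theorem 1 holds for every fixed fine lattice, as part 1 does. The second is the exact exponent in Theorem 3, which we have placed only between $1/12$ and $2$, together with the best exponent in Theorem 2. The third is to find the rotation efficiently for a prescribed pair, since the proofs here establish only its existence.
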